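# A Direct Proof of the Linear Separability of Piecewise-Testable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kontorovich, Cortes, and Mohri proved that, under the subsequence feature mapping, every piecewise-testable language is separated from its complement by a weight vector with finite support. This paper gives a one-paragraph proof of their theorem. The weight vector is written in closed form and verified by a single inequality. The proof needs no induction, no normal form for Boolean combinations, and no outside result. In particular, it does not use Higman's theorem.

The same argument yields their decision-list representation and an explicit lower bound on the margin. Its bound on the length of the subsequences used is attained. It also applies to other families of languages, where it provides a corrected form of their abstract separability criterion.

*Key words:* piecewise-testable languages, subsequence kernel, linear separability, decision lists, margin.

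## 1 Motivation

A kernel method can represent a language exactly only if a hyperplane in its feature space separates the language from its complement. Kontorovich, Cortes, and Mohri [8,9] showed that one embedding, which records the subsequences of a string, achieves this for all of Simon's piecewise-testable languages [12]. Each language needs only finitely many non-zero weights [9, Corollary 1].

Their proof, also presented in the survey of Ghose [4], has several stages. An induction over Boolean operations produces *decisive strings*, and Higman's theorem [6] shows that only finitely many of these are minimal. Both facts are relativized to a second language. An iterative procedure then builds a decision list, with Higman's theorem used again for termination. A backward recursion finally converts the list into weights.

A shorter proof can be assembled from the literature on difference hierarchies. One first shows that the finite unions of shuffle ideals form a lattice. Hausdorff's theorem [2, Theorem 3.1] then writes any piecewise-testable language as an alternating difference of a decreasing chain of such unions. This normal form can also be reached through alternating chains of words [2,11]. The chain is read as a decision list, which must again be converted into weights. We know of no simpler earlier route. The short separability proof of Hayashi and Kamigaito [5] concerns a different embedding, with one coordinate for each truth assignment to a fixed finite set of tests.

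The proof given here removes the intermediate representations. Each short string votes for its own label, with a weight exponential in the number of tests it passes. Among the short subsequences of a string $x$, the heaviest pass exactly the same tests as $x$. They therefore carry the label of $x$, and any one of them outweighs all the lighter ones together.

Neither ingredient is new. Shortening a string by keeping one occurrence of each relevant subsequence is folklore, and Karandikar and Schnoebelen [7, Theorem 3.7] prove a much finer result of this kind for Simon's congruence. Geometrically growing weights are the standard way to turn a decision list into a threshold function [1], and they appear in the last step of [9]. Ranking rules by the number of satisfied conjunctions also occurs, on the Boolean cube, in [3]. The contribution of this paper is the observation that this count gives the separating hyperplane directly.

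Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4 draws quantitative consequences from it, and Appendix A treats general families of languages.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty string. We write $|x|$ for the length of a string $x$, and $u \sqsubseteq x$ when $u$ is a *subsequence* of $x$, that is, when deleting zero or more symbols of $x$ leaves $u$. This relation is transitive. The *shuffle ideal* of $u$ is $\text{Ш}(u)=\{x\in\Sigma^* : u\sqsubseteq x\}$.

For a finite set $S\subseteq\Sigma^*$, whose elements we call *tests*, let

$$S(x)=\{s\in S : s\sqsubseteq x\} \tag{1}$$

be the set of tests passed by $x$. A language $L$ is *$S$-testable* if $S(x)$ determines whether $x\in L$. It is *piecewise testable* (PT) if it is $S$-testable for some finite $S$. This restates the two usual definitions. The $S$-testable languages are the Boolean combinations of the ideals $\text{Ш}(s)$, $s\in S$, and $n$-piecewise testability is the case where $S$ consists of all strings of length at most $n$.

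The *subsequence feature mapping* sends $x$ to the vector $\phi(x)$, indexed by $\Sigma^*$, whose coordinate $u$ is $1$ if $u\sqsubseteq x$ and $0$ otherwise. For any real vector $w=(w_u)_{u\in\Sigma^*}$ we thus have

$$\langle w,\phi(x)\rangle=\sum_{u\sqsubseteq x}w_u, \tag{2}$$

where each subsequence is counted once. A language $L$ is *finitely linearly separable* if $L=\{x:\langle w,\phi(x)\rangle>0\}$ for some $w$ with finite support. The *label* of a string is $y(x)=+1$ for $x\in L$ and $y(x)=-1$ for $x\notin L$.

## 3 Linear Separability of Piecewise-Testable Languages

This section proves the theorem of [9] from the definitions above.

**Theorem 1 (Explicit separating hyperplane)** *Every PT language is finitely linearly separable. Specifically, let $L$ be $S$-testable, let $U$ be the set of strings of length at most $N=\sum_{s\in S}|s|$, and let $M=|U|$. Define*

$$w_u=\begin{cases} y(u)\,M^{|S(u)|} & \text{if } u\in U,\\ 0 & \text{otherwise.}\end{cases} \tag{3}$$

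*Then $y(x)\langle w,\phi(x)\rangle>0$ for all $x\in\Sigma^*$.*

**Proof.** Fix $x$ and let $r=|S(x)|$. The quantity $y(x)\langle w,\phi(x)\rangle$ is a sum of at most $M$ terms $y(x)y(u)M^{|S(u)|}$, one for each $u\in U$ with $u\sqsubseteq x$. Every such $u$ satisfies $S(u)\subseteq S(x)$. If $S(u)=S(x)$, then $y(u)=y(x)$ and the term equals $M^r$. Otherwise $|S(u)|\le r-1$ and the term is at least $-M^{r-1}$. The first case occurs at least once: mark in $x$ one occurrence of each $s\in S(x)$, and let $u$ consist of the marked symbols, of which there are at most $N$. Hence

$$y(x)\langle w,\phi(x)\rangle\;\ge\; M^r-(M-1)M^{r-1}\;>\;0. \qquad\square \tag{4}$$

For example, let $\Sigma=S=\{a,b\}$, and let $L$ consist of the strings in which exactly one of the two letters occurs. Then $M=7$, and (3) gives

$$w_\epsilon=-1,\qquad w_a=w_b=w_{aa}=w_{bb}=7,\qquad w_{ab}=w_{ba}=-49. \tag{5}$$

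The empty string scores $-1$, a string of $L$ scores $6$ or $13$, and a string containing both letters scores at most $-22$.

The decision-list theorem [9, Theorem 2] was not needed, but it follows from the same observations. A *decision list over shuffle ideals* is a finite sequence of pairs $(\text{Ш}(u),\sigma)$ with $\sigma\in\{-1,+1\}$. On input $x$, it returns the value $\sigma$ of the first pair whose ideal contains $x$.

**Corollary 1 (Decision list)** *With the notation of Theorem 1, the pairs $(\text{Ш}(u),y(u))$, $u\in U$, sorted by non-increasing $|S(u)|$, form a decision list that returns $y(x)$ on every input $x$.*

**Proof.** As shown above, every $u\in U$ with $u\sqsubseteq x$ satisfies $S(u)\subseteq S(x)$, and equality holds for at least one of them. Equality therefore holds for the first one in the list, whose label is then $y(x)$. □

We also recover the characterization stated in [9].

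**Corollary 2 (Characterization)** *A language is PT if and only if it is finitely linearly separable.*

**Proof.** One direction is Theorem 1. Conversely, if $w$ has finite support $S$, then $\langle w,\phi(x)\rangle=\sum_{s\in S(x)}w_s$ depends only on $S(x)$. □

## 4 Margin and Support of the Separating Hyperplane

The learning guarantees of [9] are expressed through the margin, which is shown there to be positive but is not estimated. Formula (3) provides an estimate.

**Proposition 1 (Margin bound)** *The vector $w$ of Theorem 1 satisfies*

$$\inf_{x\in\Sigma^*}\frac{y(x)\langle w,\phi(x)\rangle}{\|w\|}\;\ge\; M^{-|S|-1/2}. \tag{6}$$

**Proof.** The numerator is a positive integer. The vector $w$ has $M$ non-zero coordinates, each of absolute value at most $M^{|S|}$, so $\|w\|\le M^{|S|+1/2}$. □

Theorem 1 uses subsequences as long as all the tests put together. This length is sometimes necessary, as the following adaptation of Minsky and Papert's parity example [10] shows.

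**Proposition 2 (Sharpness of the length bound)** *Let $a_1,\dots,a_k$ be distinct letters, $k\ge1$, and let $n_1,\dots,n_k\ge1$. Put $S=\{a_1^{n_1},\dots,a_k^{n_k}\}$ and $L=\{x: |S(x)| \text{ is odd}\}$. If $L=\{x:\langle w,\phi(x)\rangle>0\}$, then $w_z\neq0$ for the string $z=a_1^{n_1}\cdots a_k^{n_k}$, which has length $N$.*

**Proof.** For $I\subseteq\{1,\dots,k\}$, let $z_I$ be obtained from $z$ by deleting one $a_i$ for each $i\in I$. A subsequence $u=a_1^{j_1}\cdots a_k^{j_k}$ of $z$ satisfies $u\sqsubseteq z_I$ exactly when $I\subseteq\{i:j_i<n_i\}$. The sum of $(-1)^{|I|}$ over these sets $I$ is $1$ if $u=z$ and $0$ otherwise. Hence

$$(-1)^{k+1}w_z=\sum_{I}(-1)^{k-|I|+1}\langle w,\phi(z_I)\rangle. \tag{7}$$

Since $|S(z_I)|=k-|I|$, the terms with $k-|I|$ odd are positive and the others are non-negative. There is at least one term of the first kind, so $w_z\ne0$. □

## 5 Conclusion

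The linear separability of PT languages rests on two facts. A subsequence of $x$ passes no test that $x$ fails, and some subsequence of bounded length passes every test that $x$ passes. Weighting strings by the number of tests passed turns these facts into a hyperplane. The resulting bound on the length of the features is sharp. We make no such claim for the margin bound, and do not determine the best margin in terms of $S$.

## Appendix

## A Linear Separability for General Families of Languages

This section isolates the property of shuffle ideals used in Theorem 1. For a family $\mathcal A$ of languages, let $\mathrm{Bool}(\mathcal A)$ be the class of finite Boolean combinations of its members. Let $\mathrm{LinSep}(\mathcal A)$ be the class of languages $\{x:f(x)>0\}$, where $f$ is a finite real linear combination of the indicator functions $\mathbf 1_A$, $A\in\mathcal A$.

**Theorem 2 (General families)** *Suppose that $\Sigma^*$ and every intersection of two members of $\mathcal A$ are finite, possibly empty, unions of members of $\mathcal A$. Then $\mathrm{LinSep}(\mathcal A)=\mathrm{Bool}(\mathcal A)$.*

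**Proof.** A finite combination of indicators depends on finitely many memberships, so $\mathrm{LinSep}(\mathcal A)\subseteq\mathrm{Bool}(\mathcal A)$.

Conversely, let $L$ be a Boolean combination of a finite family $\mathcal S\subseteq\mathcal A$, and put $\mathcal S(x)=\{B\in\mathcal S:x\in B\}$. Then $y(x)=g(\mathcal S(x))$ for some $g:2^{\mathcal S}\to\{-1,+1\}$. By the hypothesis and distributivity, the intersection of each subfamily of $\mathcal S$ is a finite union of members of $\mathcal A$, the empty intersection being $\Sigma^*$. Fix one such union for each subfamily. Let $\mathcal U$ be the finite set of all members used, and let $M=|\mathcal U|\ge 1$. Define

$$\mathcal S(A)=\{B\in\mathcal S:A\subseteq B\},\qquad f=\sum_{A\in\mathcal U}g(\mathcal S(A))\,M^{|\mathcal S(A)|}\,\mathbf 1_A. \tag{A.1}$$

If $x\in A$, then $\mathcal S(A)\subseteq\mathcal S(x)$. Equality holds for at least one $A\in\mathcal U$ containing $x$, since $x$ lies in some member of the union chosen for $\bigcap\mathcal S(x)$. With $r=|\mathcal S(x)|$, we obtain $y(x)f(x)\ge M^r-(M-1)M^{r-1}>0$ as in (4). □

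Theorem 9 of [9], given there with a proof sketch, asserts $\mathrm{Bool}(\mathcal A)\subseteq\mathrm{LinSep}(\mathcal A)$ under three other hypotheses:

1. The intersection of any two non-empty members contains a non-empty member.
2. Every antichain for inclusion is finite.
3. Every string lies in finitely many members.

These hypotheses do not suffice. The family

$$\mathcal A=\{\Sigma^*,\ \text{Ш}(a),\ \text{Ш}(b),\ \text{Ш}(ab)\} \tag{A.2}$$

satisfies all three, because it is finite and each member contains $\text{Ш}(ab)$. However, each of its four indicators, and hence every linear combination $f$ of them, satisfies

$$f(a)+f(b)=f(\epsilon)+f(ba). \tag{A.3}$$

Separating the symmetric difference $\text{Ш}(a)\,\triangle\,\text{Ш}(b)$ would make the left side positive and the right side non-positive. Theorem 2 excludes this example by requiring intersections to be finite unions of members, and it needs neither the second nor the third hypothesis.
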